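# MEASURE-VALUED PROCESSES AND INTERACTING PARTICLE SYSTEMS. A SHORT PROOF OF CONVERGENCE FOR FELLER TRANSITIONS

Claude

*Autonomous unpublished manuscript*

A Markov chain whose states are probability measures on a separable metric space can be approximated by replacing, at each step, the current measure with the empirical measure of $N$ independent samples. Del Moral (1998) proved convergence in law at each fixed time for Feller transitions, provided that the space is compact, or that it is locally compact and the transitions preserve uniform continuity. We derive this theorem in a few lines from a one-sided inequality for the sampling kernel, and the proof needs neither proviso. For deterministic flows satisfying his Lipschitz-type condition we also prove the mean square bound of order $1/N$, allowing the test functions in that condition to be merely bounded and Borel.

*AMS subject classifications.* 60G57, 60K35, 60B10, 60G35.

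*Key words and phrases.* Measure-valued processes, interacting and branching particle systems, Feller transitions, weak convergence.

## 1. Introduction.

**1.1. *Measure-valued processes.*** Let $E$ be a separable metric space, and give the set $\mathscr P(E)$ of its Borel probability measures the weak topology. Consider the dynamical system

$$\eta_n=\phi(n,\eta_{n-1}),\quad n\ge1,\qquad \eta_0=\eta, \tag{1}$$

where the maps $\phi(n,\cdot):\mathscr P(E)\to\mathscr P(E)$ are continuous. The nonlinear filtering equation is the standard example. The particle approximation of (1) alternates two operations: apply $\phi(n,\cdot)$, then replace the result by the empirical measure of $N$ samples drawn from it.

More generally, let $M_0$ be a probability measure on $\mathscr P(E)$, let $M_1,M_2,\ldots$ be Feller transitions on $\mathscr P(E)$, and let $C_N$ be the transition that performs the sampling. The main convergence theorem of Del Moral ([3], Theorem 1) states that, for each $n$,

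$$M_0C_N\,M_1C_N\cdots M_nC_N\ \xrightarrow[N\to\infty]{w}\ M_0M_1\cdots M_n \tag{2}$$

in two cases. Either $E$ is compact, or $E$ is locally compact and each $M_n$ preserves the bounded uniformly continuous functions. Our purpose is to give a simpler proof of (2), which covers all Feller transitions and all separable metric spaces at once.

Section 2 fixes the notation. In Section 3.1 we prove (2), and then the companion rate estimate ([3], Theorem 2). Section 3.2 extends both results to systems with branchings, and Section 3.3 contains two examples.

**1.2. *Earlier work.*** The proof in [3] first shows that $\|C_NF-F\|\to0$, by a density argument when $E$ is compact and by a modulus of continuity otherwise. It then propagates this estimate through a telescoping sum. The extra hypotheses come from the use of uniform convergence, which can fail without them (Example 1). For the remaining cases, [3] suggests checking tightness and identifying the limit points.

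The closest later argument known to us is that of Crisan and Doucet [2], who view the particle filter as a composition of continuous maps and sampling perturbations. We borrow this way of organizing the induction. Their limit is deterministic, and they obtain almost sure convergence from fourth moments and the Borel–Cantelli lemma. Random limits on Polish spaces can be reached by checking the hypotheses of Karr's theorem [5] on sequences of Markov chains, but this leaves part of the work inside that theorem. The quantitative arguments of [4], [6], [8] and [10] use Lipschitz or differentiability conditions, so they do not give (2) under the Feller hypothesis.

Our tools are classical. The regularization in Lemma 2 is the Pasch–Hausdorff envelope ([9], Example 9.11), familiar from proofs of the portmanteau theorem. The sampling step could also be deduced from Lemma 1 and the converging-together theorem ([1], Theorem 4.1), as specialists may well have noticed. Here a single inequality replaces these theorems, and the result is the shortest and most elementary proof of the full statement that we know.

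For the rate estimate we claim less. When the test functions in its hypothesis are continuous, our recursion is that of [3], written with $L^2$ norms as in [8], Section 1.1, and it is not essentially simpler. What we add is Lemma 3, which covers the Borel test functions allowed by the statement in [3].

## 2. Preliminaries.

**2.1. *Measures on $E$.*** For a metric space $S$, we write $\mathscr B(S)$ for the bounded Borel functions and $\mathscr C_b(S)$ for the bounded continuous functions, with the supremum norm $\|\cdot\|$. The integral of $f$ against $\mu$ is written $\mu f$.

We recall one standard fact ([7], Chapter II, Theorems 6.2 and 6.6). The space $\mathscr P(E)$ is separable, and there are functions $f_m\in\mathscr C_b(E)$ with $\|f_m\|\le1$ such that

$$\rho(\mu,\nu)=\sum_{m\ge1}2^{-(m+1)}|\mu f_m-\nu f_m| \tag{3}$$

is a metric for its topology. This is the metric used in [3]. Apart from elementary integration theory, the proof of (2) quotes nothing else.

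**2.2. *Measure-valued random variables.*** For probability measures on $\mathscr P(E)$, the notation $\Psi_N\xrightarrow{w}\Psi$ means that $\Psi_NF\to\Psi F$ for all $F\in\mathscr C_b(\mathscr P(E))$. A transition $M$ on $\mathscr P(E)$ is a Borel probability kernel. It is Feller if $F\mapsto MF$ preserves $\mathscr C_b(\mathscr P(E))$. In that case the identity $(\Psi M)F=\Psi(MF)$ gives

$$\Psi_N\xrightarrow{w}\Psi\quad\Longrightarrow\quad\Psi_NM\xrightarrow{w}\Psi M. \tag{4}$$

We denote by $D$ the Vaserstein distance associated with $\rho$. We need it only between a law and a Dirac mass, where $D(\Psi,\delta_\nu)=\int\rho(\mu,\nu)\,\Psi(d\mu)$.

**2.3. *Convergence of empirical measures.*** For $x\in E^N$ put $m^N(x)=N^{-1}\sum_{i=1}^N\delta_{x^i}$. The sampling transition is

$$C_NF(\nu)=\int_{E^N}F(m^N(x))\,\nu^{\otimes N}(dx).$$

The monotone class theorem shows that the maps $\mu\mapsto\mu f$, $f\in\mathscr B(E)$, are Borel and that $C_N$ is a transition.

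**LEMMA 1.** *For all $\nu\in\mathscr P(E)$ and $f\in\mathscr B(E)$,*

$$\int|\mu f-\nu f|^2\,C_N(\nu,d\mu)\le\frac{\|f\|^2}{N},\qquad \int\rho(\mu,\nu)\,C_N(\nu,d\mu)\le\frac1{\sqrt N}. \tag{5}$$

PROOF. The first integral is the variance of the mean of $N$ independent variables bounded by $\|f\|$. The second bound follows by applying the first, with the Cauchy–Schwarz inequality, to each term of (3). □

## 3. Measure-valued processes.

**3.1. *Interacting particle systems.***

**3.1.1. *The associated Markov process.*** Given a probability measure $M_0$ on $\mathscr P(E)$ and transitions $(M_n)_{n\ge1}$, set

$$\Phi_n=M_0M_1\cdots M_n,\qquad \Phi_n^N=M_0C_N\,M_1C_N\cdots M_nC_N.$$

The particle system attached to (1) is the following special case. Let $\xi_0$ have law $\eta^{\otimes N}$ and write $\eta_n^N=m^N(\xi_n)$. Given the past, let $\xi_n$ have law $\phi(n,\eta_{n-1}^N)^{\otimes N}$. Take $M_0=\delta_\eta$ and $M_nF=F\circ\phi(n,\cdot)$. These transitions are Feller, the law of $\eta_n^N$ is $\Phi_n^N$, and $\Phi_n=\delta_{\eta_n}$.

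**3.1.2. *Convergence of the algorithm.***

**THEOREM 1.** *Let $E$ be a separable metric space, $M_0$ a probability measure on $\mathscr P(E)$, and $(M_n)_{n\ge1}$ Feller transitions on $\mathscr P(E)$. Then, for every $n\ge0$,*

$$\Phi_n^N\xrightarrow[N\to\infty]{w}\Phi_n.$$

The proof rests on a lower bound for $C_NF$.

**LEMMA 2.** *For every $F\in\mathscr C_b(\mathscr P(E))$ there are functions $F_k\in\mathscr C_b(\mathscr P(E))$ increasing pointwise to $F$ such that*

$$C_NF\ \ge\ F_k-\frac{k}{\sqrt N}\qquad\text{for all }k,N\ge1. \tag{6}$$

PROOF OF THEOREM 1. We use induction on $n$. Write $\Phi_n^N=\Psi_NC_N$, where $\Psi_N=M_0$ if $n=0$ and $\Psi_N=\Phi_{n-1}^NM_n$ if $n\ge1$. Then $\Psi_N\xrightarrow{w}\Phi_n$: this is trivial for $n=0$, and follows from the induction hypothesis and (4) for $n\ge1$. Hence (6) gives, for every $F\in\mathscr C_b(\mathscr P(E))$ and every $k$,

$$\liminf_{N\to\infty}\Phi_n^NF\ \ge\ \lim_{N\to\infty}\Big(\Psi_NF_k-\frac k{\sqrt N}\Big)=\Phi_nF_k.$$

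By monotone convergence, $\liminf_N\Phi_n^NF\ge\Phi_nF$. The same inequality for $-F$ completes the induction. □

PROOF OF LEMMA 2. Define

$$F_k(\nu)=\inf_{\mu\in\mathscr P(E)}\{F(\mu)+k\rho(\mu,\nu)\}.$$

These functions are $k$-Lipschitz, increase with $k$, and lie between $-\|F\|$ and $F$. Only those $\mu$ with $\rho(\mu,\nu)\le2\|F\|/k$ matter in the infimum, so $F_k(\nu)\to F(\nu)$ by continuity of $F$ at $\nu$. Finally, the definition gives $F(\mu)\ge F_k(\nu)-k\rho(\mu,\nu)$. Integrating against $C_N(\nu,d\mu)$ and using (5) yields (6). □

This contains both cases of Theorem 1 of [3]. No compactness or uniform continuity is needed because $N$ tends to infinity before $k$ does. The remaining error $F-F_k$ is then integrated against the single measure $\Phi_n$, and pointwise convergence suffices.

For the system (1), take $F(\mu)=|\mu f-\eta_nf|^p$. Continuity of the maps $\phi(n,\cdot)$ alone therefore gives

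$$\lim_{N\to\infty}\mathbb E\big(|\eta_n^Nf-\eta_nf|^p\big)=0,\qquad f\in\mathscr C_b(E),\ p\ge1.$$

A rate follows under a Lipschitz-type condition.

**THEOREM 2.** *Consider the system (1) on a separable metric space $E$. Suppose that for every $n\ge1$ and $f\in\mathscr C_b(E)$ there are a constant $\alpha_n(f)$ and a finite set $\mathscr H_n(f)\subset\mathscr B(E)$ such that, with $\nu=\eta_{n-1}$,*

$$|\phi(n,\mu)f-\phi(n,\nu)f|\le\alpha_n(f)\sum_{h\in\mathscr H_n(f)}|\mu h-\nu h|\qquad\text{for all }\mu\in\mathscr P(E). \tag{7}$$

*Then for every $n\ge0$ there is $a_n<\infty$ such that, for all $N\ge1$ and $f\in\mathscr B(E)$,*

$$\mathbb E\big(|\eta_n^Nf-\eta_nf|^2\big)\le\frac{a_n^2\|f\|^2}{N},\qquad D(\Phi_n^N,\Phi_n)\le\frac{a_n}{\sqrt N}. \tag{8}$$

This contains Theorem 2 of [3], which assumes (7) at every $\nu$ and bounds the error for continuous $f$. The induction in [3] is stated for continuous functions but is applied to the members of $\mathscr H_n(f)$, which are only assumed bounded. The next lemma justifies that step. Put

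$$e_n^N(f)=\sqrt N\;\mathbb E\big(|\eta_n^Nf-\eta_nf|^2\big)^{1/2}.$$

**LEMMA 3.** *Fix $n$. If $\sup_Ne_n^N(f)<\infty$ for each $f\in\mathscr C_b(E)$, then there is $a_n<\infty$ such that $e_n^N(h)\le a_n\|h\|$ for all $N\ge1$ and $h\in\mathscr B(E)$.*

PROOF OF THEOREM 2. By Lemma 1, the first bound in (8) holds for $n=0$ with $a_0=1$. Assume it at time $n-1$, and let $f\in\mathscr C_b(E)$. Split the error as

$$\eta_n^Nf-\eta_nf=\big[\eta_n^Nf-\phi(n,\eta_{n-1}^N)f\big]+\big[\phi(n,\eta_{n-1}^N)f-\phi(n,\eta_{n-1})f\big].$$

Apply (5), conditionally on $\eta_{n-1}^N$, to the first bracket, and apply (7) to the second. Minkowski's inequality gives

$$e_n^N(f)\le\|f\|+\alpha_n(f)\sum_{h\in\mathscr H_n(f)}e_{n-1}^N(h). \tag{9}$$

The right side is bounded in $N$, so Lemma 3 gives the first bound in (8) at time $n$. The second bound follows from the first and (3), since $D(\Phi_n^N,\Phi_n)=\mathbb E\rho(\eta_n^N,\eta_n)$. □

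PROOF OF LEMMA 3. Each $e_n^N$ is a seminorm with $e_n^N(f)\le2\sqrt N\|f\|$. By the Banach–Steinhaus theorem, a pointwise bounded family of continuous seminorms on a Banach space is uniformly bounded on the unit ball. So there is $a_n$ such that $e_n^N(f)\le a_n\|f\|$ for all $N$ and all $f\in\mathscr C_b(E)$.

Now fix $N$ and $h\in\mathscr B(E)$, and let $\lambda=\eta_n+\mathbb E\eta_n^N$. This is a finite Borel measure on a metric space, so $\mathscr C_b(E)$ is dense in $L^2(\lambda)$. After truncation we obtain continuous functions $u_j\to h$ in $L^2(\lambda)$ with $\|u_j\|\le\|h\|$. By Jensen's inequality,

$$e_n^N(h-u_j)^2\le2N\,\lambda\big((h-u_j)^2\big)\xrightarrow[j\to\infty]{}0.$$

Hence $e_n^N(h)=\lim_je_n^N(u_j)\le a_n\|h\|$. □

If all members of the sets $\mathscr H_n(f)$ are continuous, the statement in [3] follows from (9) alone, without Lemma 3.

**3.2. *Interacting particle systems with branchings.*** Let $E=E_1\times\cdots\times E_r$ and $(N)=(N_1,\ldots,N_r)$. As in [3], Section 3.2, we assume that the measures on $E$ split as

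$$\nu(dx)=\nu_1(dx_1)\,\nu_{2/1}(x_1,dx_2)\cdots\nu_{r/r-1}(x_1,\ldots,x_{r-1},dx_r),$$

and we take the splitting to be measurable in $\nu$.

Grow $N_1$ independent trees as follows. Each root has law $\nu_1$. Each vertex of level $p-1$ has $N_p$ conditionally independent children, drawn from $\nu_{p/p-1}$ given its ancestral line. Let $C_{(N)}(\nu,\cdot)$ be the law of the empirical measure of the $N_1\cdots N_r$ lines from a root to a leaf.

**PROPOSITION 1.** *Under this splitting assumption, Theorems 1 and 2 hold with $C_{(N)}$ in place of $C_N$ and $N_1$ in place of $N$, whatever the values of $N_2,\ldots,N_r$.*

PROOF. Every line has law $\nu$. The average of $f$ over the lines of one tree therefore has mean $\nu f$ and is bounded by $\|f\|$. The $N_1$ trees are independent, so (5) holds with $N_1$ in place of $N$. The proofs in Section 3.1 use no other property of the sampling transition. □

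This gives Propositions 3 and 4 of [3].

**3.3. *Examples.*** The first example shows that the uniform estimate used in [3] can fail for a Bayes update.

EXAMPLE 1. Let $E=\mathbb R$, $g(x)=e^{-x^2/2}$ and $\phi(n,\mu)f=\mu(gf)/\mu(g)$. This map is continuous, so Theorem 1 applies. For integers $j\ge1$, put

$$\varepsilon_j=g(j)^{1/2},\qquad \nu_j=(1-\varepsilon_j)\delta_j+\varepsilon_j\delta_0,\qquad F(\mu)=\rho(\phi(n,\mu),\delta_0).$$

Then $\phi(n,\nu_j)\to\delta_0$, so $F(\nu_j)\to0$. On the other hand, $F(\delta_j)\ge c$, where $c=\inf_{j\ge1}\rho(\delta_j,\delta_0)>0$.

Since $\rho(\nu_j,\delta_j)\le\varepsilon_j\to0$, the function $F=M_n[\rho(\cdot,\delta_0)]$ is not uniformly continuous, and Theorem 1 of [3] does not apply. Moreover, $C_NF(\nu_j)\ge(1-\varepsilon_j)^Nc$. Letting $j\to\infty$ gives $\|C_NF-F\|\ge c$ for every $N$.

The second example shows that the Borel functions in (7) cannot always be replaced by continuous ones.

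EXAMPLE 2. Let $E=[0,1]$, let $s(\mu)$ be the mean of $\mu$, and put $g_s(x)=\min(1,x/\sqrt s)$ for $s>0$. Set $G(\delta_0)=0$ and $G(\mu)=\mu g_{s(\mu)}$ for $\mu\ne\delta_0$, and define

$$\phi(n,\mu)=(1-G(\mu))\,\delta_0+G(\mu)\,\delta_1.$$

For $\nu\ne\delta_0$ and $t=s(\nu)$, the bound $\|g_s-g_t\|\le|s-t|/t$ gives

$$|G(\mu)-G(\nu)|\le|\mu g_t-\nu g_t|+|s(\mu)-s(\nu)|/t.$$

Also $0\le G(\mu)\le\min\{\sqrt{s(\mu)},\,\mu((0,1])\}$. Thus $\phi(n,\cdot)$ is continuous and satisfies (7) at every $\nu$, with the single test function $1_{(0,1]}$ at $\nu=\delta_0$.

For $f(x)=x$, no finite set of continuous test functions works at $\delta_0$. Indeed, $\mu_t=(1-t)\delta_0+t\delta_t$ has $G(\mu_t)=t$, whereas $\mu_th-\delta_0h=t(h(t)-h(0))=o(t)$ as $t\downarrow0$ for every continuous $h$.
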